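# THE STEP FUNCTIONS OF WOLLMER'S MODEL FOR COMPUTER-AIDED INSTRUCTION: A CONVERSE AND A SHARP DOUBLING BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Wollmer's model of instruction, the optimal number of correct responses to require at the easiest level is a non-decreasing step function of the student's probability of success there. It is shown that this theorem cannot be strengthened. Every non-decreasing, integer-valued step function that starts at zero and has $m$ jumps arises exactly from a course with at most $2m+3$ levels. For almost all jump points, at least $m/3+1$ levels are needed.

A further restriction appears when the initial success probabilities at the harder levels do not exceed the first jump point. The largest value of the function is then at most twice its smallest positive value, plus a constant. The constant depends only on the first and last jump points, and not on the number of levels. The factor two is sharp, since every step function whose largest value is at most twice its smallest positive value occurs under this condition.

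## I. INTRODUCTION

Optimal instruction has been studied for lists of independent items by Atkinson and Paulson (1972), and for many other models surveyed by Doroudi, Aleven and Brunskill (2019). Wollmer (1976) considered a hierarchy of levels in which success at one level raises the probability of success at the next harder one. Han et al. (2026) studied the complexity of ordering concepts in a related model, where each concept requires a single success.

Wollmer's structural results concern the number of correct responses required at the easiest level, regarded as a function of the success probability there. With two levels this function starts at zero and rises in unit steps (his Theorem 4). With more levels it is still non-decreasing (his Theorem 6), and he remarks that larger steps are possible. His algorithm tabulates the function. I know of no later work that determines which tables can occur.

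This paper treats that question in two situations.

In the first, the success probability at the easiest level ranges over the whole unit interval, without regard to the other levels. Wollmer's own tables are computed in this way. Here monotonicity is the only restriction (Theorem 4 below), and the number of levels needed for $m$ exactly prescribed jumps is of order $m$ in the worst case (Theorem 5).

In the second, his assumption that easier levels have larger success probabilities is imposed on the initial state whenever the easiest level is worth using. For fixed jump points, the positive requirements can then vary by at most a factor of two, apart from an additive constant, however many levels there are (Theorem 10). Within that factor, every table still occurs.

Questions of this kind are familiar in growth theory, where Boldrin and Montrucchio (1986) and Mitra and Sorger (1999) showed that very general functions are optimal policies of dynamic programs. The idea of working backward from a prescribed value function is borrowed from that literature. Those authors may choose an entire return function, whereas here each level supplies only three numbers and all requirements must be integers.

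The results describe the limits of the model rather than typical courses. The constructions use extreme parameters, and the proof of Theorem 10 gives a very large constant.

## II. THE MODEL AND ITS TABLES

### Mathematical Formulation

A *course* has $N\ge2$ levels, of which level 1 is the hardest. An attempt at level $i$ costs $c_i>0$ and initially succeeds with probability $p_i$. A failure changes nothing. A success at level $i\ge2$ multiplies the failure probability at level $i-1$ by $1-q_i$, and a success at level 1 ends the course. Throughout, $0<q_i<1$ and $0<p_1,\dots,p_{N-1}<1$, while $p_N\in(0,1]$ is a variable.

By Wollmer's Theorem 2 and his equation (3), it suffices to consider *plans* $u=(u_1,\dots,u_N)$ of non-negative integer *counts* with $u_1=1$. The student works from level $N$ to level 1 and gives $u_i$ correct responses at level $i$. The expected cost is

$$\sum_{i<N}\frac{u_ic_i}{P_i(u_{i+1})}+\frac{u_Nc_N}{p_N},\qquad P_i(k)=1-(1-p_i)(1-q_{i+1})^k. \tag{1}$$

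Call $t=c_N/p_N$ the *price*. The minimum cost, as a function of the price, satisfies

$$V_1(t)=t,\qquad V_{n+1}(t)=\min_{k\ge0}\big[kt+V_n\big(c_n/P_n(k)\big)\big]. \tag{2}$$

The function $V_N$ is concave and piecewise linear. Wherever its slope exists, it equals the optimal count at level $N$.

A *table* with $m\ge1$ jumps consists of integers $0=k_0<k_1<\dots<k_m$ and points $0=f_0<f_1<\dots<f_m<f_{m+1}=1$. A course *has* this table if its optimal count at level $N$ is $k_j$ for $f_j<p_N<f_{j+1}$. The course is *ordered* if in addition

$$p_1\le\dots\le p_{N-1}\le f_1 .$$

It is convenient to work with prices. A *schedule* of size $m$ consists of counts $0=k_0<\dots<k_m$ and prices $t_1\ge\dots\ge t_{m+1}>0$. Its *spread* is $\sigma=t_1/t_{m+1}-1$. Define

$$W_0=0,\qquad W_j=W_{j-1}-t_j(k_j-k_{j-1}),\qquad \Phi(t)=\min_j\,(k_jt+W_j).$$

Then $\Phi(t)=k_jt+W_j$ for $t_{j+1}\le t\le t_j$, where $t_0=\infty$. A course *realizes* the schedule if $c_N=t_{m+1}$ and $V_N-\Phi$ is constant on $[t_{m+1},\infty)$. To obtain a given table, it is enough to realize the schedule with the same counts and with $t_j=1/f_j$.

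### Adding One Level

For $c>0$ and $0<p,q<1$, write $P(k)=1-(1-p)(1-q)^k$, $H(k)=c/P(k)$, and

$$\Delta(k)=H(k-1)-H(k)=\frac{c(1-p)q(1-q)^{k-1}}{P(k-1)P(k)}\qquad(k\ge1). \tag{3}$$

The function $\Delta$ is positive and decreasing.

**Lemma 1:** Given a schedule, suppose that positive integers $K_1,\dots,K_m$ satisfy

$$K_j\Delta(k_j+1)\le t_{j+1},\qquad t_j\le K_j\Delta(k_j). \tag{4}$$

Then $K_1\le\dots\le K_m$, and there is a second schedule, called the *predecessor*, with the following properties.

(a) Its positive counts are the distinct $K_j$, its lowest price is $c$, and its highest price is $H(k_1)+t_1k_1/K_1$.

(b) Suppose a course with $n$ levels realizes it. Fix $p_n=p$ and append a level with $q_{n+1}=q$ and $c_{n+1}=t_{m+1}$. The resulting course realizes the given schedule.

**Proof:** By (4), $K_j\Delta(k_j+1)\le K_{j+1}\Delta(k_{j+1})\le K_{j+1}\Delta(k_j+1)$, so the $K_j$ are non-decreasing. Put $K_0=0$ and

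$$U_j(s)=W_j+K_j\big(s-H(k_j)\big),\qquad U=\min_jU_j,\qquad \Phi_j(t)=\min_{k\ge0}\big[kt+U_j(H(k))\big].$$

Let $t_{i+1}\le t\le t_i$. By (4), the minimum defining $\Phi_i(t)$ is attained at $k_i$, so $\Phi_i(t)=\Phi(t)$. Since the $K_j$ are non-decreasing, the minimum defining $\Phi_j(t)$ is attained at some $k\ge k_i$ if $j>i$, and at some $k\le k_i$ if $j<i$.

The slope of $\Phi_j$ is the minimizing $k$. Hence $\Phi_j-\Phi$ is non-increasing on $[t_{m+1},t_{j+1}]$, zero between $t_{j+1}$ and $t_j$, and non-decreasing beyond $t_j$. It follows that $\Phi_j\ge\Phi$ on $[t_{m+1},\infty)$, and that on this interval

$$\min_k\big[kt+U(H(k))\big]=\min_j\Phi_j(t)=\Phi(t). \tag{5}$$

Taking $k=k_j$ and $t=t_{j+1}$ in (5) gives $U(H(k_j))\ge W_j=U_j(H(k_j))$. Thus each line $U_j$ touches $U$ at the point $H(k_j)>c$. Lines of equal slope therefore coincide, and successive distinct lines cross between their points of contact.

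These crossing points, followed by $c$, are the prices of a schedule whose function is $U$. The first crossing solves $U_1(s)=0$, which gives (a). Part (b) follows from (2) and (5). Q.E.D.

### Two Choices of the Added Level

The first choice takes $q$ near one. It makes the spread small, and it merges the first two positive counts if they are consecutive.

**Lemma 2:** Fix a schedule and $p_*\in(0,1)$. There are constants $A$ and $R_0$ such that for every $R\ge R_0$ and $p\in[p_*,1)$, Lemma 1 applies with $q=1-1/R$ and with the following properties.

(a) $K_j=1$ exactly when $k_j\le k_1+1$, and the other $K_j$ are distinct.

(b) If some $K_j$ exceeds 1, and $K_*$ is the least such, then $K_*-1$ divides every $K_j-1$.

(c) The predecessor has spread at most $A(1-p)R^{-k_1}$. If $m\ge2$, then $K_m\le2R^{k_m-k_1-1/2}$.

**Proof:** Choose $c$ so that $\Delta(k_1+1)=t_2$. Since $p_*\le P\le1$, equation (3) gives

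$$p_*^2\le\frac{\Delta(k)}{t_2R^{k_1+1-k}}\le p_*^{-2},\qquad c\ge\frac{t_2p_*^2R^{k_1}}{1-p}. \tag{6}$$

If $k_j\le k_1+1$, take $K_j=1$. One inequality in (4) is then the equation $\Delta(k_1+1)=t_2$, and the other follows from (6) for large $R$.

For each remaining $j$, take an integer $K_j$ between $R^{k_j-k_1-1/2}$ and twice that number. Then

$$K_j\Delta(k_j)\ge t_2p_*^2R^{1/2},\qquad K_j\Delta(k_j+1)\le2t_2p_*^{-2}R^{-1/2},$$

so (4) holds for large $R$. For $R>2$ these ranges are disjoint, and every range after the first has length greater than $K_*$. The integers can therefore be chosen to satisfy (b).

By Lemma 1(a), the spread is $(1-p)R^{-k_1}/P(k_1)+t_1k_1/c$. Now (c) follows from (6). Q.E.D.

The second choice takes $q$ near zero. Call a schedule *narrow* if $k_m\le\frac32k_1$. Call it *paired* if it is narrow, $m\ge2$, and $k_2=k_1+1$.

**Lemma 3:** Fix $p\in(0,1)$. There is an $\varepsilon>0$, depending only on $p$, such that the following hold with this $p$ in Lemma 1.

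(a) A schedule with $\sigma k_m\le p/6$ has a narrow predecessor.

(b) Suppose $m\ge2$, $\sigma k_m^2\le\varepsilon$, and $g=k_2-k_1$ divides $k_j-k_1$ for every $j\ge1$. Then the schedule has a paired predecessor of size $m$.

**Proof:** Write $1-q=e^{-\lambda}$ and $\theta=\lambda(2-p)/p$. Put $F(k)=t_{m+1}/\Delta(k)$ for real $k\ge1$. Condition (4) is implied by

$$(1+\sigma)F(k_j)\le K_j\le F(k_j+1). \tag{7}$$

From (3),

$$(\ln F)'(k)=\lambda\Big(\frac1{P(k-1)}+\frac1{P(k)}-1\Big). \tag{8}$$

This derivative lies between $\lambda$ and $\theta$.

For (a), take $\theta=1/(3k_m)$, so that $\lambda>p/(6k_m)\ge\sigma$. Each interval in (7) has positive length. Since $F$ is proportional to $1/c$, each interval contains a positive integer when $c$ is small. Moreover $K_m/K_1\le e^{\theta k_m}<3/2$.

For (b), let $\varepsilon\le1/4$ and take

$$L=\Big\lceil \frac{k_m^2}{g\sqrt\varepsilon}\Big\rceil,\qquad\theta=\frac1{gL}.$$

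Then $\theta k_m^2\le\sqrt\varepsilon$ and $\sigma/\theta\le2\sqrt\varepsilon$. Choose $c$ so that $F(k_1+\frac12)=L$.

Since $0\le P(k)-p\le\lambda k$, the derivative (8) is $\theta+O(\theta^2k_m)$ on $[1,k_m+1]$. Here and below, the implied constants depend only on $p$. On that interval, therefore,

$$F(k)=L+\frac{k-k_1-\frac12+O(\theta k_m^2)}g,\qquad \sigma F(k)=\frac{O(\sigma/\theta)}g .$$

For small $\varepsilon$, the integers $K_j=L+(k_j-k_1)/g$ satisfy (7). They have $K_2=K_1+1$ and $K_m/K_1\le1+\theta k_m\le3/2$. Q.E.D.

### General Construction

**Theorem 4:** Let a table with $m$ jumps and a number $p\in(0,1)$ be given.

(a) Some course with $N\le2m+3$ levels and $p_1=\dots=p_{N-2}=p\le p_{N-1}$ has this table.

(b) If $k_m\le2k_1$, or if $(1/f_1-1)k_m\le p/6$, one can also require $p_{N-1}=p$. The course is then ordered whenever $p\le f_1$.

**Proof:** All added levels use the given $p$, except in the last step below. The schedules are realized in order of increasing generality.

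1. *Size one.* If $k_1=1$, two levels suffice. Choose $q_2$ near one and $c_1$ so that $\Delta(1)=t_1$ and $\Delta(2)\le t_2$. Lemma 2 reduces any other schedule of size one to this case, so three levels suffice.

2. *Paired schedules need at most $2m-1$ levels.* For any narrow schedule with $m\ge2$, Lemma 2(c) gives a predecessor whose spread $\sigma'$ satisfies
$$\sigma'K_m^2\le4AR^{2(k_m-k_1)-1-k_1}\le4A/R. \tag{9}$$
If the schedule is paired, this predecessor has size $m-1$ and first positive count 1. For $m=2$, step 1 realizes it with two levels. For $m>2$ and large $R$, Lemma 2(b) and (9) allow Lemma 3(b) to be applied to it, giving a paired schedule of size $m-1$. The claim follows by induction.

3. *Narrow schedules need at most $2m+1$ levels.* If $m\ge2$ and the schedule is not paired, the same two lemmas lead to a paired schedule of size $m$.

4. *Schedules with $\sigma k_m\le p/6$ need at most $2m+2$ levels.* This follows from Lemma 3(a) and step 3. The schedule of a table has $\sigma=1/f_1-1$, so the second case of (b) is proved.

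5. *The remaining schedules.* Let $m\ge2$, and apply Lemma 2 with a probability $p'\in[p,1)$. The predecessor satisfies
$$\sigma'K_m\le2A(1-p')R^{k_m-2k_1-1/2}.$$
If $k_m\le2k_1$, take $p'=p$ and $R$ large. Otherwise fix $R$ and take $p'$ near one. In either case step 4 applies to the predecessor, and the resulting course has $p_{N-1}=p'$. Q.E.D.

The number of levels is optimal up to a constant factor.

**Theorem 5:** Fix $k_1,\dots,k_m$. For almost all $(f_1,\dots,f_m)$, every course with this table has $N\ge m/3+1$.

**Proof:** Choose the unit of time so that $c_N=1$, leaving $3(N-1)$ parameters. At $p_N=f_j$, two plans with last counts $k_{j-1}$ and $k_j$ have equal cost. Once these plans are specified, (1) expresses $1/f_j$ as a smooth function of the parameters.

There are countably many ways to specify the plans. The attainable vectors $(1/f_1,\dots,1/f_m)$ therefore lie in countably many smooth images of an open subset of $\mathbb R^{3(N-1)}$. These images have measure zero if $3(N-1)<m$. Q.E.D.

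## III. ORDERED COURSES

This section shows that the factor two in Theorem 4(b) cannot be increased. The proof compares two optimal plans. If one spends far more than the other at some level, it must also do so at a harder level. This cannot continue to level 1, where both plans require one success.

### Some Solution Properties

Fix $0<\alpha\le\beta<1$, put $b=1-\alpha$, and suppose $p_i\le\alpha$ for all $i<N$. Let $u$ be optimal for $p_N=\alpha$, with $u_N\ge1$. Every $u_i$ is then positive, since work at levels easier than an unused level is wasted. Let $v$ be optimal for $p_N=\beta$, and assume for now that $v_i\ge u_i$ for all $i$.

Let $T_i$ and $T_i'$ be the costs incurred at level $i$ by $u$ and $v$, at their respective values of $p_N$. Put $\rho_i=v_i/u_i$. Each success probability is at least as large under $v$ as under $u$, so

$$\rho_i\ge T_i'/T_i. \tag{10}$$

For $i\ge2$ define

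$$\lambda_i=-\ln(1-q_i),\qquad x_i=\lambda_iu_i,\qquad y_i=\lambda_iv_i,\qquad\eta_i=1-\frac{p_{i-1}}{P_{i-1}(u_i)}.$$

Then $\eta_i\ge b(1-e^{-x_i})$. Multiplying $u_i$ by $j$ multiplies the success probability at level $i-1$ by

$$\psi_i(j)=1-\eta_i+\eta_i\,\frac{1-e^{-jx_i}}{1-e^{-x_i}}. \tag{11}$$

**Lemma 6:** The following hold for $2\le i\le N$.

(a) $\eta_i\ge Z/(Z+T_{i-1})$ whenever $0<Z\le T_i+\dots+T_N$.

(b) $T_{i-1}\le(1+e^{x_i}/\eta_i)T_i$.

(c) If $v_i\ge2$ and $z=\lambda_i(v_i-1)$, then $T'_{i-1}\ge T_i'(e^z-1)/y_i\ge(1-1/v_i)T_i'$.

(d) If $v_i\ge2$, then $\rho_{i-1}T_{i-1}\ge\eta_i\rho_iT_i'/4$.

**Proof:** Setting $u_i,\dots,u_N$ to zero saves at least $Z$ and adds $T_{i-1}\eta_i/(1-\eta_i)$. Since $u$ is optimal, this gives (a).

Doubling $u_i$ adds $T_i$ and divides $T_{i-1}$ by $\psi_i(2)=1+\eta_ie^{-x_i}$. This gives (b).

Reducing $v_i$ by one cannot improve $v$, so

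$$\frac{T_i'}{v_i}\le T'_{i-1}\frac{P_{i-1}(v_i)-P_{i-1}(v_i-1)}{P_{i-1}(v_i-1)}\le T'_{i-1}\frac{\lambda_i}{e^z-1}.$$

This gives (c). Finally, (11) and (c) give

$$\rho_{i-1}T_{i-1}=\psi_i(\rho_i)T'_{i-1}\ge\eta_i\rho_iT_i'\,\frac{(1-e^{-z})(e^z-1)}{y_i^2}.$$

The numerator is $4\sinh^2(z/2)\ge z^2\ge y_i^2/4$, which proves (d). Q.E.D.

For $X\ge1$ let $\varphi(X)=X(1+\ln X)$. This function is increasing and satisfies

$$X\le\varphi(X)\le X^2,\qquad\varphi(XY)\le\varphi(X)\varphi(Y).$$

Put $X_i=\max(1,1/x_i)$ for $i\ge2$, and $D_i=1+T_i/T_{i+1}$ for $i<N$. Let $\Lambda$ be a sufficiently large constant, depending only on $\alpha$. Call a level $i<N$ *unbalanced* if

$$T_i'/T_i\ge\Lambda\varphi(D_i).$$

By (10), level 1 is not unbalanced.

**Lemma 7:** If $2\le i\le N$ and level $i-1$ is not unbalanced, then

$$\rho_i\min(1,T_i'/T_i)<\sqrt\Lambda\,\varphi(X_i).$$

**Proof:** Suppose the inequality fails, so that in particular $v_i\ge2$. Write $\mu=\min(1,T_i'/T_i)$, and omit the subscript from $x_i$, $y_i$ and $X_i$. Considering $x\le1$ and $x\ge1$ separately gives

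$$\mu y\ge\sqrt\Lambda\,x\varphi(X)\ge\sqrt\Lambda\max(1,\;x+\ln X).$$

For $\Lambda\ge64$ it follows that $y\ge\sqrt\Lambda$, $\mu\ge1/y$, and $Xe^x\le e^{y/8}$. Since $\eta_i\ge b/(2X)$, Lemma 6(b) gives

$$D_{i-1}\le4Xe^x/b\le4e^{y/8}/b.$$

By Lemma 6(c), $T'_{i-1}/T_{i-1}\ge\mu(e^{y/2}-1)/(yD_{i-1})$. Consequently

$$\frac{T'_{i-1}/T_{i-1}}{\Lambda\varphi(D_{i-1})}\ge\frac{e^{y/2}-1}{y^4D_{i-1}^3}\ge\frac{b^3(e^{y/2}-1)}{64y^4e^{3y/8}}.$$

For large $\Lambda$, the right side exceeds one for all $y\ge\sqrt\Lambda$. Level $i-1$ is then unbalanced, a contradiction. Q.E.D.

### A Bound for Sequences

The next lemma makes the final constant independent of $N$. It concerns arbitrary positive numbers $T_1,T_2,\dots$, for which we write

$$S_n=\sum_{h\le n}T_h,\qquad B_n=S_n\prod_{h\le n}\max(T_h,1),\qquad G_n=\max\Big(e,\ \max_{h\le n}B_h^{1/h}\Big). \tag{12}$$

**Lemma 8:** There is an absolute constant $\Gamma>e$ with the following property. If $n\ge2$, $S_2=1$, and

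$$S_h\le G_h\big(h+14\sqrt h\big) \tag{13}$$

for all $h\le n$, then $G_n<\Gamma$.

**Proof:** Put $L_h=\ln G_h$, so that $L_h\ge1$ and $L_2=1$. We show that

$$L_s\le L_r(1+100r^{-1/4})\qquad\text{for }2\le r<s\le\min(2r,n). \tag{14}$$

We may assume $d=L_s-L_r>0$. After decreasing $s$ if necessary, we may also assume $B_s=G_s^s$.

For $g\ge e$ and $T>0$,

$$\ln\max(T,1)\le\ln g+T/g-1.$$

Apply this to the factors of $B_s$, with $g=G_r$ for $h\le r$ and $g=G_s$ for $h>r$. The result is

$$rd\le\ln S_s+\frac{S_r}{G_r}(1-e^{-d})+\frac{S_s}{G_s}-s.$$

By (13), $\ln S_s\le L_r+d+\ln(30r)$. Applying (13) to the other terms as well gives

$$(r-1)(d-1+e^{-d})\le L_r+\ln(30r)+1+14\sqrt r+14\sqrt{2r}\le L_r+40\sqrt r.$$

Since $e^{-d}\ge(2-d)/(2+d)$, we obtain $d^2/(2+d)\le w$, where $w=82L_r/\sqrt r$. Hence $d\le w+\sqrt{2w}\le100L_rr^{-1/4}$, which is (14).

Applying (14) with $r=2,4,8,\dots$ proves the lemma, with $\ln\Gamma=\prod_{i\ge1}(1+100\cdot2^{-i/4})<\infty$. Q.E.D.

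### Additional Solution Properties

**Lemma 9:** No level is unbalanced.

**Proof:** Suppose otherwise, and let $\ell$ be the hardest unbalanced level, so that $2\le\ell<N$. Put $D=D_\ell$. Lemma 7 applies at each of the levels $2,\dots,\ell$.

*For this proof only, let the subscript $n$ refer to level $\ell+1-n$.* Thus subscript 1 is the unbalanced level, subscript 0 is the next easier level, and subscript $\ell$ is the hardest level of the course. In Lemma 6, the pair $(i,i-1)$ becomes $(n,n+1)$.

*The first two terms.* By (10) and Lemma 7,

$$\varphi(X_1)>\sqrt\Lambda\,\varphi(D)\ge\varphi(\Lambda^{1/4}D).$$

Thus $x_1<\Lambda^{-1/4}/D$, and so $e^{x_1}\le1+1/(2D)$. Use Lemma 6(a) with $Z=(1+1/D)T_1\le T_1+T_0$, and substitute the result in Lemma 6(b). This gives

$$T_2\le(1+e^{x_1})T_1+\frac{e^{x_1}}{1+1/D}\,T_2\le\frac52T_1+\Big(1-\frac1{2(D+1)}\Big)T_2 .$$

Hence $T_2\le10DT_1$. Choose the unit of time so that $T_1+T_2=1$. Then $T_1\ge1/(11D)$, and

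$$T_1'\ge\Lambda/11,\qquad x_1\le11\Lambda^{-1/4}T_1. \tag{15}$$

Define $S_n$, $B_n$ and $G_n$ by (12). Note that $B_1=T_1$, and that $B_n\ge\max(T_n,1)$ for $n\ge2$. For $1\le n<\ell$, Lemma 6(a) gives

$$\eta_n\ge S_n/S_{n+1},\qquad T_{n+1}/\eta_n\le B_{n+1}/B_n. \tag{16}$$

*The induction.* We prove the following for every $n\ge1$. This is a contradiction, because (iii) fails at $n=\ell$.

(i) $G_n<\Gamma$, and (13) holds for $h=n$.

(ii) $T_n'\ge\Lambda/22$ and $\rho_n\ge(\Lambda/88)^n/B_n$.

(iii) $n<\ell$ and $x_n\le B_n(8\Gamma)^{-n}$.

For $n=1$ these follow from $G_1=e$, (10) and (15). Let $n\ge2$ and assume them for all smaller subscripts. In particular, $n\le\ell$.

*Proof of (i).* We compare $u$ with a plan that does more work at the subscripts below $n$. Put

$$g=\min(G_n,\Gamma),\qquad\xi=n^{-1/2},\qquad\delta_h=(1+\xi)^{-h}.$$

For $1\le h<n$, multiply $u_h$ by

$$j_h=\lceil J_h\rceil,\qquad\text{where }J_h=\big(g(1+\xi)\big)^h/B_h .$$

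Since $g\ge G_h$, we have $J_h\ge1/\delta_h$, and hence $j_h\le(1+\delta_h)J_h$. By (iii), $j_hx_h\le2\cdot4^{-h}\le\delta_h$. The inequality $1-e^{-s}\ge s/(1+s)$ now gives

$$\kappa_h:=\frac{1-e^{-j_hx_h}}{1-e^{-x_h}}\ge\max\Big(1,\frac{J_h}{1+\delta_h}\Big).$$

The new cost at subscript 1 is $j_1T_1\le g(1+\xi)(1+\delta_1)$. For $2\le h<n$, by (11) and (16), the new cost is at most

$$\frac{j_hT_h}{\eta_{h-1}\kappa_{h-1}}\le g(1+\xi)(1+\delta_h)(1+\delta_{h-1})\le g(1+\xi)(1+3\delta_{h-1}).$$

Since $\sum_{h\ge0}\delta_h=(1+\xi)/\xi$, these $n-1$ costs total at most $g(n-1+13\sqrt n)$.

Write $\kappa=\kappa_{n-1}$. By (11) and (16), the new cost at subscript $n$ is at most $T_nS_n/(T_n+\kappa S_{n-1})$. No other cost changes. Optimality of $u$ therefore gives

$$S_n-\frac{T_nS_n}{T_n+\kappa S_{n-1}}\le g\big(n-1+13\sqrt n\big). \tag{17}$$

The left side equals

$$S_{n-1}+\frac{(\kappa-1)S_{n-1}T_n}{T_n+\kappa S_{n-1}},$$

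which is non-decreasing in $T_n$. Thus (17), as an inequality between numbers, remains true when $T_n$ is reduced with $g$ and $\kappa$ held fixed.

If $G_n>\Gamma$, reduce $T_n$ until the recomputed $G_n$ equals $\Gamma$. This is possible because $B_n\to B_{n-1}<\Gamma^n$ as $T_n\to0$. It does not disturb the condition $S_2=1$, because $G_2=e$ and so $n\ge3$ in this case.

Whether or not $T_n$ was reduced, we now have $G_n=g$. The fraction in (17) is at most

$$\frac{T_nS_n}{\kappa S_{n-1}}\le\frac{2B_n}{B_{n-1}J_{n-1}}\le\frac{2B_n}{g^{n-1}}\le2g.$$

Hence $S_n\le G_n(n+14\sqrt n)$, and Lemma 8 gives $G_n<\Gamma$. So no reduction took place, and (i) holds.

*Proof of (ii).* For $1\le h<n$ and large $\Lambda$,

$$v_h\ge\rho_h\ge\big(\Lambda/(88\Gamma)\big)^h\ge4^h.$$

Lemma 6(c) gives $T_n'\ge T_1'\prod_{h\ge1}(1-4^{-h})\ge\Lambda/22$. Lemma 6(d) and (16) give

$$\rho_n\ge\rho_{n-1}\,\frac{\Lambda}{88}\,\frac{B_{n-1}}{B_n}\ge\frac{(\Lambda/88)^n}{B_n}.$$

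*Proof of (iii).* By (i) and (ii), $\rho_n>1$. Both plans have count one at the hardest level, so $n<\ell$. Also $\min(1,T_n'/T_n)\ge1/B_n\ge\Gamma^{-n}$. Lemma 7 therefore gives

$$X_n^2\ge\varphi(X_n)>\Lambda^{-1/2}\Big(\frac{\Lambda}{88\Gamma^2}\Big)^n\ge(8\Gamma)^{2n},$$

provided $\sqrt\Lambda\ge88\cdot64\,\Gamma^4$. Since $B_n\ge1$, statement (iii) follows. Q.E.D.

### The Doubling Bound

**Theorem 10:** Let $0<\alpha\le\beta<\gamma\le1$. There is a constant $C=C(\alpha,\beta,\gamma)$ with the following property. Consider a course with any number of levels and with $p_1,\dots,p_{N-1}\le\alpha$. Suppose $k\ge1$ is an optimal count at level $N$ for $p_N=\alpha$, and $k'$ is an optimal count for both $p_N=\beta$ and $p_N=\gamma$. Then

$$k'\le2k+C.$$

**Proof:** Assume $k'>k$. Take optimal plans $u$ for $\alpha$ and $v$ for $\beta$, with last counts $k$ and $k'$.

We first arrange that $v\ge u$, by the standard exchange argument of Topkis (1978). Each term of the sum in (1) is a count times a decreasing function of the next count. Replacing $u$ and $v$ by their componentwise minimum and maximum therefore does not increase the sum of their costs, and it leaves the last counts unchanged. Both new plans are optimal, so Lemmas 6 and 9 apply to them.

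Write $\lambda=\lambda_N$ and $P=P_{N-1}$. Once the last count is fixed, the best choice of the other counts does not depend on $p_N$. Hence $v$ is also optimal for $\gamma$. Compare its last count with $k'-1$ at $\beta$, and with $k'+1$ at $\gamma$. By (3) and the concavity of $P$,

$$\frac\gamma\beta\le\frac{\Delta(k')}{\Delta(k'+1)}=e^\lambda\frac{P(k'+1)}{P(k'-1)}\le e^\lambda\,\frac{k'+1}{k'-1}.$$

Thus either $k'$ is bounded in terms of $\gamma/\beta$, in which case we are done, or $\lambda\ge\lambda_0=\frac12\ln(\gamma/\beta)$. Assume the latter.

Let $t=c_N/\alpha$. Increasing $u_N$ by one cannot improve $u$, so

$$T_{N-1}\le tE,\qquad\text{where }E=\frac{e^{\lambda k}}{b(1-e^{-\lambda})}\ge k.$$

Since $T_N=kt$, it follows that $D_{N-1}\le2E/k$. Also $T_N'\ge\alpha k't$. Lemma 6(c), and Lemma 9 at level $N-1$, now give

$$\frac{\alpha\,(e^{\lambda(k'-1)}-1)}{\lambda}\le\frac{T'_{N-1}}t\le2\Lambda E^2\,\frac{1+\ln(2E)}k .$$

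For $\lambda\ge\lambda_0$ we have $E=O(e^{\lambda k})$ and $(1+\ln 2E)/k=O(\lambda)$, with constants depending only on $\alpha$ and $\lambda_0$. Hence

$$e^{\lambda(k'-1)}\le1+O(\lambda^2e^{2\lambda k})\le C_1e^{\lambda(2k+1)}$$

for some $C_1=C_1(\alpha,\lambda_0)\ge1$. Therefore $k'\le2k+2+(\ln C_1)/\lambda_0$. Q.E.D.

**Corollary 11:** Fix $m\ge2$ and jump points $f_1,\dots,f_m$. Given $k_1\ge m-1$, let $M$ be the largest $k_m$ that occurs in an ordered course with these jump points and this $k_1$. Then

$$2k_1\le M\le2k_1+C(f_1,f_m,1).$$

**Proof:** The lower bound is Theorem 4(b) with $p=f_1$. The upper bound is Theorem 10 with $(\alpha,\beta,\gamma)=(f_1,f_m,1)$. Q.E.D.

By Theorem 4(a), the upper bound fails if the single condition $p_{N-1}\le f_1$ is removed. By the second case of Theorem 4(b), the constant cannot be made independent of the jump points.

## IV. EXAMPLE

Doubling already occurs in an ordered course with three levels and moderate data. Let

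$$(c_1,c_2,c_3)=(800,100,12),\qquad p_1=p_2=\tfrac12,\qquad(q_2,q_3)=(\tfrac18,\tfrac14).$$

The first three successes at level 2 reduce the cost of level 1 by 177.8, 126.0 and 93.3. Each costs at least 100, so no more than two are ever required. Evaluating (1) gives Table 1.

| Count at level 3 | Best count at level 2 | Cost of levels 1 and 2 |
|---|---|---|
| 0 | 0 | 1600.0 |
| 1 | 1 | 1582.2 |
| 2 | 1 | 1561.4 |
| 3 | 1 | 1549.0 |
| 4 | 2 | 1533.8 |

*Table 1: Cost remaining after level 3.*

Each success at level 3 after the fourth saves at most 10.7, which is less than $c_3$. The entries for counts 1 and 3 exceed the averages of their neighbors, so these counts are never optimal.

Counts 0 and 2 tie at price 19.32, and counts 2 and 4 tie at price 13.78. The optimal requirement thus jumps from 0 to 2 at $p_3\approx.621$, and from 2 to 4 at $p_3\approx.871$.

## LIST OF SYMBOLS

| Symbol | Meaning |
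|---|---|
| $P_i(k)$ | success probability at level $i$ after $k$ successes at level $i+1$ |
| $V_n(t)$ | minimum cost of $n$ levels at price $t$ |
| $k_j,\ f_j$ | counts and jump points of a table |
| $t_j,\ \sigma,\ \Phi$ | prices, spread and cost function of a schedule |
| $K_j$ | counts of a predecessor |
| $\Delta(k)$ | reduction in the next harder level's price due to the $k$th success |
| $T_i,\ T_i',\ \rho_i$ | costs of two plans at level $i$, and the ratio of their counts |
| $\eta_i$ | share of the success probability at level $i-1$ that is due to practice |
| $S_n,\ B_n,\ G_n$ | defined in (12) |
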